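# The optimal efficiency of search on the high-dimensional sphere disturbed by small relative noise, and an evolution strategy that attains it

Claude

*Autonomous unpublished manuscript*

## Abstract

The noisy sphere is the standard environment in which evolution strategies (ES) are compared with respect to their efficiency, that is, their progress per fitness evaluation. Such comparisons tell which of several strategies is the fastest. They do not tell how much of the loss caused by noise, or by a large population, is due to the strategy and how much is unavoidable.

The present paper determines the unavoidable part. It considers normal noise whose standard deviation is a known fraction $s$ of the function value, in large dimension $N$, with $s$ between two fixed negative powers of $N$. It is proven that no algorithm evaluating $\lambda\le 2N$ points per generation has an efficiency above $(1+o(1))C$, where
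$$4\lambda s^2\sinh^2C=1-e^{-2\lambda C/N}.$$
An ES with orthogonal mutations and adaptive mutation length attains the bound for sequential search, and for population sizes $(1+o(1))N/B$ with integer $B$. In sequential search, ranks suffice if $Ns$ is at least a fixed positive power of $N$. The same long-run law holds for all $C^2$ functions with minimum value zero whose Hessians lie between two positive multiples of the identity.

*Keywords:* Evolution strategies; Noise; Efficiency; Population size; Lower bounds

## 1. Introduction

Evolution strategies (ES) are often recommended for problems whose objective function can be evaluated only approximately. Much of the theoretical support for this advice comes from the noisy sphere. If the noise strength is proportional to the function value, the distance to the optimum can be made to decrease exponentially. The exponent per evaluation, multiplied by the dimension $N$, is the *efficiency*. It is customary to write the relative noise strength as $s=2\sigma_\varepsilon^*/N$ and to call $\sigma_\varepsilon^*$ the normalized noise strength.

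Arnold and Beyer [2] have derived an approximation to the progress rate of the $(\mu/\mu_I,\lambda)$-ES for large but finite $N$. Evaluating it numerically, they found that no population size restores the efficiency of the noise-free case, and that efficiency declines if the population is too large. Their findings raise the question of whether these losses belong to the strategy or to the problem. What is the highest efficiency that *any* algorithm can have for given $N$, $\sigma_\varepsilon^*$, and $\lambda$, and can an ES reach it?

Later work has improved the strategies. Arnold [1] has shown that optimally weighted recombination raises the efficiency on the infinite-dimensional sphere from about $0.202$ to as much as $0.5$. Arnold and Salomon [3] and Finck et al. [9] have analyzed gradient-estimating competitors. Rigorous results are due to Jebalia et al. [12] for the $(1+1)$-ES under multiplicative noise, to Cauwet [6] for noise that vanishes faster than the function value, and to Chen and Wild [7] for a randomized difference method. All of these concern particular algorithms.

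The known limits for whole classes of algorithms address other situations. Teytaud and Gelly [15] count the possible outcomes of selection, so their bounds do not depend on the noise. Jamieson et al. [11], Shamir [14], and Zhang et al. [17] consider additive noise, under which convergence is polynomial. Closest in spirit is the work of Ding et al. [8] on controlling a scalar system observed through multiplicative noise. They prove that the attainable exponential rate is finite, without determining it. To our knowledge, the optimal efficiency in the setting of [2] has not been determined.

The present paper finds it to within a factor $1+o(1)$, for normal noise with known $s$ between two fixed negative powers of $N$. For sequential search it is the root $C$ of
$$\frac{\sinh^2C}{C}=\frac{N}{8\sigma_\varepsilon^{*2}}.\tag{1}$$
For fixed $\sigma_\varepsilon^*$, the regime studied in [2], the optimal efficiency is $\frac12\ln(N\ln N)-\ln(2\sigma_\varepsilon^*)+o(1)$. We also obtain a bound for every population size up to $2N$ that is sharp near $N,N/2,N/3,\dots$, and we show that the law extends to a class of non-quadratic and possibly multimodal functions.

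Several ingredients are borrowed. The strategy combines rescaled mutations [4], orthogonal sampling [16], and the weights of [1]. Its repeated measurement of the remaining error resembles the feedback code of Schalkwijk and Kailath [13], and rank changes have been used to measure noise in [10]. The device of revealing a quantized distance to the optimum in an impossibility proof appears in [8]. The main new step is an accounting argument that links the information gained in a generation to the progress of an auxiliary observer and loses no constant factor.

Section 2 describes the algorithms, the environment, and the performance measure. Section 3 states and proves the efficiency law. Section 4 discusses its consequences for run times and population sizing, and Section 5 concludes.

## 2. Algorithms, fitness environment, and performance evaluation

Throughout, $\kappa\in(0,\frac12]$ is fixed, $N$ is sufficiently large in terms of $\kappa$, and
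$$N^{-1/\kappa}\le s\le N^{-\kappa},\qquad \delta=N^{-\kappa/10}.\tag{2}$$
Unless stated otherwise, constants in $O$, $\Omega$, and $\Theta$ depend only on $\kappa$. The standard normal distribution function is $\Phi$.

### 2.1. General algorithms and the cyclic ES

A *$\lambda$-algorithm* names $\lambda$ points of $\mathbb R^N$ in each generation, receives their perceived fitness values, and recommends a point $\tilde x_g$ at the end of generation $g$. All of these points may be arbitrary measurable functions of the values received so far and of a random seed. Memory and computation are free. The case $\lambda=1$ is called *sequential*. A sequential algorithm can simulate any other.

The *cyclic ES* has an integer parameter $B$ and a target efficiency $c>0$. Put
$$q=e^{2c},\qquad a=1-\frac1q,\qquad k=\lceil\delta^2N\rceil,\qquad \pi_j=\frac{1-q^{-1/B}}{a}\,q^{-(j-1)/B}\quad(1\le j\le B),$$
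so that $\sum_j\pi_j=1$. The coordinates are split into $B$ blocks of sizes $\lfloor N/B\rfloor$ or $\lceil N/B\rceil$, which are visited cyclically. The state consists of a search point $m$, a mutation length $\rho>0$, and the current block, whose size we denote by $n$. The recommendation is $m$. A generation has four steps.

1. *Test.* For each of $k$ independent uniform unit vectors $u\in\mathbb R^N$, evaluate $m+\rho u$ and $m+(1+s)\rho u$. The test is passed if the first point is perceived as better in a fraction of at least $p(e^{-2\delta})$ of the pairs, where $p(x)=\Phi\big(\sqrt2\,x^2/(1+x^2)\big)$.

2. *Mutation.* Draw a uniformly random orthonormal basis $u_1,\dots,u_n$ of the current block. Obtain the perceived values $Y_i$ of the offspring $m+\rho u_i$.

3. *Recombination.* Compute a step in one of two ways.
   - *Value version.* Evaluate each of $m\pm\rho u_1$ a further $k$ times, and let $\bar Y$ be the mean of the $2k$ values. The step is $\frac a{2\rho}\sum_i(\bar Y-Y_i)u_i$, shortened to length $2\rho$ if it is longer.
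   - *Rank version.* Weight the direction of the $j$th best offspring by the expected $j$th largest of $n$ independent standard normal variates. Normalize the weighted sum to a unit vector $w$. The step is $tw$. If $a\le\delta^2$, then $t=\rho\sqrt{a\pi_1}$. Otherwise, $t$ is the midpoint left after $\lceil\log_2(1/s)\rceil$ bisections of $[-2\rho,2\rho]$. A bisection at midpoint $t'$ compares $m+(t'\pm\rho)w$ and keeps the half on the side of the better point.

4. *Update.* If the test was passed, add the step to $m$, multiply $\rho$ by $e^{-c/B}$, and go to the next block. Otherwise, multiply $\rho$ by $e^\delta$ and change nothing else.

The value version can make all evaluations of a generation at once. With at most one dummy evaluation, it is a $\lambda$-algorithm with $\lambda=\lceil N/B\rceil+4k$. The rank version uses only comparisons and needs no more evaluations per generation than the value version. Because of the bisection, we count it as sequential.

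### 2.2. The fitness environment

The task is minimization, and the sphere is $f(x)=\|x-\hat x\|^2$ with unknown $\hat x$. An evaluation at $x$ returns
$$Y=f(x)(1+s\xi),$$
where $\xi$ is standard normal and drawn independently each time. This is multiplicative noise as in [12]. In [2], all offspring share the noise strength of their parental centroid. That convention has no meaning for a general algorithm, and it agrees with the present one to leading order when mutations are short compared with the distance to the optimum.

More generally, we call $f$ *nondegenerate* if $f(x)=F(x-\hat x)$ with
$$F(u)=\|Au\|^2\psi(u),$$
where $A$ is an invertible matrix and $\ln\psi$ is bounded and uniformly continuous. A $C^2$ function $F$ with $F(0)=0$ is of this form if $F(u)\ge\alpha\|u\|^2$ and $\|\nabla F(u)\|\le\alpha'\|u\|$ for some $\alpha,\alpha'>0$. Indeed, with $A^{\mathrm T}A=\frac12\nabla^2F(0)$, the function $\ln\psi$ is continuous, bounded, and has a bounded gradient outside the unit ball. The class thus contains all $C^2$ functions with minimum zero whose Hessians lie between two positive multiples of the identity. It also contains the Rastrigin function.

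### 2.3. Measuring performance

The *upper* and *lower efficiencies* $\overline\eta$ and $\underline\eta$ of a run of a $\lambda$-algorithm are the limit superior and the limit inferior of
$$\frac N{\lambda g}\ln\frac1{\|\tilde x_g-\hat x\|}\qquad(g\to\infty).$$
If the distance to the optimum decays like $\exp(-\varphi^*g/N)$, both equal $\varphi^*/\lambda$, the measure used in [2]. They are invariant under affine changes of coordinates.

## 3. Performance

Section 3.1 states the results. Section 3.2 proves the bound on all algorithms, Section 3.3 analyzes the cyclic ES, and Section 3.4 extends both to nondegenerate functions.

### 3.1. The efficiency law

For real $0<\lambda\le2N$, let $C=C(\lambda)$ be the positive root of
$$4\lambda s^2\sinh^2C=1-e^{-2\lambda C/N}.\tag{3}$$
Equivalently,
$$C\cdot\Big(\frac{\sinh C}C\Big)^2\cdot\frac{2\lambda C/N}{1-e^{-2\lambda C/N}}=\frac1{2Ns^2}.\tag{4}$$
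All three factors increase with $C$, and the third increases with $\lambda$. The root is therefore unique and decreases with $\lambda$. Dropping the third factor defines $C(0)$, the root of Eq. (1). From $(1-e^{-x})/x\ge1-x/2$ it follows that
$$\big(1-\lambda C(0)/N\big)\,C(0)\le C(\lambda)\le C(0).\tag{5}$$

The following theorems assume (2). Their relative error is $O(\sqrt\delta)=O(N^{-\kappa/20})$.

**Theorem 1.** *Let $1\le\lambda\le2N$, and let $\hat x$ be uniformly distributed in the unit ball. Let $f(x)=\|x-\hat x\|^2\psi(x-\hat x)$, where $\psi$ is a fixed positive continuous function with $|\ln\psi(u)-\ln\psi(u')|\le1/N$ whenever $\|u-u'\|\le2$. The sphere is the case $\psi=1$. Then every $\lambda$-algorithm satisfies, for every $g$,*
$$\mathrm E\ln\frac1{\|\tilde x_g-\hat x\|}\le\big(1+O(\sqrt\delta)\big)\,C(\lambda)\,\frac{\lambda g}N+O\Big(\frac{\ln N}N\Big).$$
*Moreover, $\overline\eta\le(1+O(\sqrt\delta))\,C(\lambda)$ almost surely.*

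**Theorem 2.** *Let $1\le B\le\lceil1/\delta\rceil$ and $c=(1-\sqrt\delta)\,C(N/B)$. Run the cyclic ES on the sphere from any initial state.*

*(a) The value version has population size $N/B\le\lambda\le(1+O(\delta))N/B$, and almost surely $\underline\eta\ge(1-O(\sqrt\delta))\,C(N/B)$.*

*(b) If $s\ge N^{\kappa-1}$, the rank version satisfies the same bound on $\underline\eta$. For smaller $s$ it does so if $C$, both in the bound and in the definition of $c$, is computed for the noise strength $N^{\kappa-1}$.*

**Theorem 3.** *(a) Let $F$ be nondegenerate and $1\le\lambda\le2N$. Every $\lambda$-algorithm, even one that knows $F$, satisfies $\overline\eta\le(1+O(\sqrt\delta))\,C(\lambda)$ almost surely, for Lebesgue-almost every $\hat x$.*

*(b) Each bound of Theorem 2 is attained almost surely on every nondegenerate function by a single algorithm that is given neither $F$ nor $\hat x$. In case (a) of that theorem the algorithm has the same population size, and in case (b) it uses only comparisons.*

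As $C(N/B)\ge C(\lambda)$, Theorem 2(a) matches Theorem 1 at its own population size. Taking $B=\lceil1/\delta\rceil$ and using (5) and Lemma 1 below shows that the optimal sequential efficiency is $(1+O(\sqrt\delta))\,C(0)$.

**Lemma 1.** *Let $C=C(\lambda)$ with $0\le\lambda\le2N$, let $C/2\le c\le C$, and put $q=e^{2c}$ and $a=1-1/q$. Then*
$$C=O(\ln N),\qquad a=\Theta(\min\{C,1\}),\qquad Na=\Omega(\delta^{-20}),\qquad s^2aq=O\Big(\frac{\ln N}N\Big).$$
*If $C\le1$, then $C=\Theta(1/(Ns^2))$. If $c=C$, then $s^2aq\ge1/(2N)$.*

**Proof.** By (4), $\sinh^2C/C\le N^{2/\kappa}$, which gives the first claim. The second is immediate. If $C\le1$, the last two factors in (4) are $\Theta(1)$, so $C=\Theta(1/(Ns^2))=\Omega(N^{2\kappa-1})$. The third claim follows, as $\delta^{-20}=N^{2\kappa}\le N$. For $c=C$ we have $4\sinh^2C=a^2q$. Since $(1-e^{-2\lambda C/N})/\lambda$ decreases with $\lambda$, Eq. (3) gives $a/(2N)\le s^2a^2q\le2C/N$. Divide by $a$, and note that $aq=q-1$ increases with $c$. ∎

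### 3.2. Bounding the efficiency

We prove Theorem 1 by letting an observer watch the algorithm. The observer predicts each perceived value and maintains an estimate of $\hat x$. Neither the algorithm nor the observer can approach the optimum faster than the observer's prediction errors permit. On the other hand, large prediction errors make the observer's own estimate improve quickly. Together these facts bound the errors.

By conditioning on the seed, we may assume that the algorithm is deterministic. In this section, $C=C(\lambda)$, $q=e^{2C}$, $a=1-1/q$, and
$$\epsilon=\frac{\delta^2}{\sqrt N},\qquad\beta=\delta\sqrt a,\qquad\nu=\frac1{2s^2\sinh2C}=\frac1{s^2aq(2-a)},\qquad M=\frac{3\ln N}\epsilon.$$
Lemma 1 gives $\nu=\Omega(N/\ln N)$ and
$$\nu\le2N,\qquad\epsilon=o(\beta),\qquad\frac{12\ln N}{\beta^2}\le\sqrt\delta\,\nu,\qquad M\le\delta\nu\sqrt a.\tag{6}$$

*Hints.* The observer holds a point $m$ in the unit ball $\mathbb B$ and a radius $\rho$, initially $0$ and $1$. Write $d=\hat x-m$ and $R=\|d\|$. Let $\Pi$ be the projection onto $\mathbb B$, which never increases the distance to $\hat x$. Once the algorithm has named its points $x_1,\dots,x_\lambda$, define
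$$v_i=\frac{2\rho\,(x_i-m)}{\rho^2+\|x_i-m\|^2},\qquad\text{so that }\|v_i\|\le1.$$
Before the values are revealed, the observer receives hints until neither of the following rules applies. All quantities are recomputed after each hint.

- If $|\ln(R/\rho)|>\epsilon$, a *radius hint* tells the observer to multiply $\rho$ by $e^{\pm\epsilon}$, in the direction of $R$.
- Otherwise, if $|v_i\cdot d|>\beta\rho$ for some $i$, a *position hint* names the first such $i$ and the sign of $v_i\cdot d$. The observer replaces $m$ by $\Pi(m\pm\beta\rho v_i)$ accordingly.

A position hint reduces $R^2$ by at least $\beta^2\rho^2$, and hence $\ln R$ by at least $\beta^2/4$.

By induction over the generations, $\hat x$ has a density given the past values, and there are only countably many finite hint sequences. Almost surely, therefore, neither an $x_i$ nor $m$ ever equals $\hat x$. It follows that the hints of a generation terminate. Otherwise there would be infinitely many position hints, along which $R$, $\rho$, and all $v_i$ would tend to zero. This contradicts $\beta\rho<|v_i\cdot d|\le2\rho\|v_i\|$.

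*Prediction and update.* After the hints, let $V$ be the matrix with rows $v_i$. Define commuting positive definite $\lambda\times\lambda$ matrices by
$$G=VV^{\mathrm T}+\delta I,\quad\sinh2H=G\sinh2C,\quad P=e^{-2H},\quad T=\tanh H,\quad K=G^{-1}(I-P).$$
Since $T=(I-P)(I+P)^{-1}$ and $\nu s^2G^{-1}=P(I-P^2)^{-1}$,
$$2\nu s^2K=I-T,\qquad\nu s^2KGK=PT,\qquad I-P-PT=T.\tag{7}$$
The observer standardizes the perceived values as
$$y_i=\frac{1-Y_i/b_i}s,\qquad\text{where }b_i=\big(\rho^2+\|x_i-m\|^2\big)\,\psi(x_i-m),$$
and predicts that $y$ is normal with mean $0$ and covariance $P^{-1}$. Having seen $y$, the observer replaces $m$ by $\Pi(m+s\rho V^{\mathrm T}Ky)$.

Let $\ell$ be the logarithm of the ratio of the true density of the $Y_i$ to the predicted one, and let $\Delta$ be the change in $\ln R$ caused by the update. Put $\zeta_i=1-f(x_i)/b_i$ and $z=Vd/(s\rho)$. Then
$$\ell=\operatorname{tr}H+\tfrac12y^{\mathrm T}Py-\tfrac12\|\xi\|^2-\sum_i\ln(1-\zeta_i).\tag{8}$$
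Expanding $\|d-s\rho V^{\mathrm T}Ky\|^2$ and using $VV^{\mathrm T}\preceq G$ and (7) gives
$$e^{2\Delta}\le1+D,\qquad\text{where }\nu D=\frac{\rho^2}{R^2}\Big(y^{\mathrm T}PTy-y^{\mathrm T}(I-T)z\Big).\tag{9}$$

**Lemma 2.** *Let $X=z^{\mathrm T}Pz$ and $S=X+\lambda a$. Conditionally on $\hat x$ and the earlier generations,*
$$\mathrm E\ell=\operatorname{tr}H-\tfrac12\operatorname{tr}(I-P)+\tfrac12X+O(\delta S),$$
$$\nu\,\mathrm ED=\operatorname{tr}(PT)-X+O(\delta S),\qquad\nu\,\mathrm E|D|=O(S/\sqrt a).$$
*Furthermore, $\operatorname{tr}(PT)\le\operatorname{tr}T=O(\lambda a)$.*

**Proof.** We have $\rho/R=1+O(\epsilon)$, $\psi(x_i-\hat x)/\psi(x_i-m)=1+O(\epsilon)$, and
$$\frac{\|x_i-\hat x\|^2}{\rho^2+\|x_i-m\|^2}=1-\frac{v_i\cdot d}\rho+\frac{R^2-\rho^2}{\rho^2+\|x_i-m\|^2}.$$
Hence $\zeta_i=v_i\cdot d/\rho+O(\epsilon)$, and $|\zeta_i|\le2\beta$ as no position hint applies. Consequently
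$$y_i=z_i+z_i'-(1-\zeta_i)\xi_i,$$
where $z'$ does not depend on $\xi$ and, by Lemma 1, $\|z'\|^2=O(\lambda\epsilon^2/s^2)=O(\delta^4\lambda aq)$.

Every eigenvalue $h$ of $H$ satisfies $e^{2h}\ge\max\{1,\,2\delta\sinh2C\}\ge\delta q/2$. Thus $z'^{\mathrm T}Pz'=O(\delta^3\lambda a)$. Since $0\preceq PT\preceq P$ and $0\preceq I-T\preceq2P$, the Cauchy–Schwarz inequality shows that all terms involving $z'$ in the means of (8) and (9) are $O(\delta S)$.

From $\tanh h\le\min\{1,\frac12\sinh2h\}$ and $\operatorname{tr}G\le2\lambda$ we get $\operatorname{tr}T=O(\lambda a)$. The same bound holds for the traces of $PT\preceq T$ and $I-P\preceq2T$. Taking the mean of (8) yields the asserted expression plus
$$\sum_i\zeta_i(1-P_{ii})+O(\|\zeta\|^2)=O(\beta\lambda a+\beta^2\lambda)=O(\delta\lambda a).$$
The mean of the bracket in (9) is
$$z^{\mathrm T}(PT+T-I)z+\sum_i(PT)_{ii}(1-\zeta_i)^2+O(\delta S).$$
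By (7), this is $-X+\operatorname{tr}(PT)+O(\delta S)$.

Finally, $y^{\mathrm T}PTy$ is nonnegative with mean $O(S)$, while $y^{\mathrm T}(I-T)z$ has mean $O(S)$ and variance $O(X)$. The last bound follows from $\sqrt X\le S/\sqrt a$. ∎

*Accumulated prediction error.* There are $2\lambda+2\le6N$ possible hints. Give a sequence of $l$ hints within one generation the weight $(1-6N^{-2})N^{-3l}$. These weights sum to at most one. The observer can execute any hint sequence without knowing $\hat x$. Multiplying the weights and the predicted densities over $g$ generations therefore defines a function $\tilde p(\mathbf Y,\mathbf h)$ of all values and all hints, with
$$\sum_{\mathbf h}\int\tilde p(\mathbf Y,\mathbf h)\,\mathrm d\mathbf Y\le1.$$
Let $p_{\hat x}$ be the true density of $\mathbf Y$, and let $\Lambda_g=\ln\big(p_{\hat x}(\mathbf Y)/\tilde p(\mathbf Y,\mathbf h)\big)$, evaluated at the actual hints.

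**Lemma 3.** *For any point $x=x(\mathbf Y,\mathbf h)$, the variable $U=(N-1)\ln(1/\|x-\hat x\|)-\Lambda_g$ satisfies $\mathrm Ee^U\le N$.*

**Proof.** The true density cancels in the expectation. Replacing the actual hints by a sum over all hints gives
$$\mathrm Ee^U\le\sum_{\mathbf h}\int\tilde p(\mathbf Y,\mathbf h)\,\frac1{|\mathbb B|}\int_{\mathbb B}\|x(\mathbf Y,\mathbf h)-\hat x\|^{1-N}\,\mathrm d\hat x\,\mathrm d\mathbf Y.$$
The inner integral is largest for $x=0$, where it equals $N|\mathbb B|$. ∎

**Proof of Theorem 1.** Let $L_g=\ln(1/R)$ after $g$ generations, and index the quantities of individual generations by $t\le g$. The number $J=L_g+\sum_t\Delta_t$ equals $\ln(1/\|\hat x\|)$ plus the total decrease of $\ln R$ due to position hints. So $J\ge0$, and there are at most $4J/\beta^2$ position hints. Every radius hint reduces $|\ln(R/\rho)|$ by $\epsilon$, so the number of radius hints is at most
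$$\frac1\epsilon\Big(J+\sum_t|\Delta_t|\Big)=\frac1\epsilon\Big(L_g+2\sum_t\max\{\Delta_t,0\}\Big)\le\frac1\epsilon\Big(L_g+\sum_t|D_t|\Big).$$
Each hint adds $3\ln N$ to $\Lambda_g$. By (6),
$$\Lambda_g\le\sum_t\big(\ell_t+M|D_t|+7N^{-2}\big)+\sqrt\delta\,\nu J+ML_g.$$

Let $\theta=e^{-2\lambda C/N}$, and add $\nu\theta J\ge0$ to the right-hand side. By (9) and the concavity of the logarithm,
$$2\Delta\le D\qquad\text{and}\qquad2\theta\Delta\le D+1-\theta+\theta\ln\theta.$$
Substituting the definition of $J$, we obtain
$$\Lambda_g\le\sum_tW_t+\big(\nu\theta+\sqrt\delta\,\nu+M\big)L_g,\tag{10}$$
where
$$W=\ell+\frac\nu2(1+\sqrt\delta)D+M|D|+\frac\nu2(1-\theta+\theta\ln\theta)+7N^{-2}.$$

Put $\gamma=\nu\theta/N$. Eq. (3) gives $\nu(1-\theta)=\lambda\tanh C$, and hence
$$\gamma=\frac{(\lambda/N)\tanh C}{e^{2\lambda C/N}-1}\le\frac12,\qquad\frac\nu2(1-\theta+\theta\ln\theta)=\frac\lambda2\tanh C-\gamma\lambda C.$$
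In the conditional mean of $\ell+\nu D/2$, the leading terms in $X$ cancel. By Lemma 2, (6), and (7),
$$\mathrm EW=\operatorname{tr}\big(H-\tfrac12T\big)+\frac\lambda2\tanh C-\gamma\lambda C-\frac{\sqrt\delta}2X+O\big(\delta X+\sqrt\delta\,\lambda a\big).$$
The remaining terms in $X$ have a nonpositive sum for large $N$.

To bound the trace, let $\phi(u)=h-\frac12\tanh h$, where $\sinh2h=u\sinh2C$. Then $\phi(0)=0$ and $\phi'(u)=\sinh2C/(4\cosh^2h)$, so $\phi$ is increasing and concave for $u\ge0$. As $\operatorname{tr}G\le(1+\delta)\lambda$,
$$\operatorname{tr}\big(H-\tfrac12T\big)=\operatorname{tr}\phi(G)\le\lambda\,\phi(1+\delta)\le(1+\delta)\lambda\big(C-\tfrac12\tanh C\big).$$
Therefore, whichever points the algorithm has chosen,
$$\mathrm E\big[W_t\mid\hat x,\text{ earlier generations}\big]\le\big(1-\gamma+O(\sqrt\delta)\big)\lambda C.\tag{11}$$

Write the coefficient of $L_g$ in (10) as $\gamma'(N-1)$. By (6), $\gamma'=\gamma+O(\sqrt\delta)\le\frac23$. Let $U_g$ and $\tilde U_g$ be the variables of Lemma 3 for the observer's point and for $\tilde x_g$. Substituting $(N-1)L_g=\Lambda_g+U_g$ into (10) and solving for $\Lambda_g$ gives
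$$(N-1)\ln\frac1{\|\tilde x_g-\hat x\|}=\tilde U_g+\Lambda_g\le\tilde U_g+\frac{\gamma'U_g+\sum_tW_t}{1-\gamma'}.$$
By Jensen's inequality, $U_g$ and $\tilde U_g$ have means at most $\ln N$. With (11), this proves the first claim.

By Markov's inequality and the Borel–Cantelli lemma, almost surely both variables are eventually at most $2\ln g$. Moreover, $|W_t|$ is at most $1+\|\xi\|^2$ times a constant depending only on $N$, $s$, and $\kappa$, where $\xi$ is the noise vector of generation $t$. The strong law for martingale differences with bounded variances and (11) prove the second claim. ∎

### 3.3. Attaining the bound

We return to the notation of Section 2.1, with $c$ as in Theorem 2 and $R=\|\hat x-m\|$. An event holds *with overwhelming probability* if its failure probability is eventually below every power of $1/N$, uniformly in the state. Note that $n\ge\delta N/3$, so Lemma 1 gives
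$$na=\Omega(\delta^{-19}),\qquad ka=\Omega(\delta^{-18}),\qquad s^2q=O(\delta^{20}\ln N).\tag{12}$$

The first lemma is a standard fact about normal order statistics, included with a short proof.

**Lemma 4.** *Let $x\ne0$ have a rotation-invariant distribution in $\mathbb R^n$. Let $w'$ be the normalized vector of expected normal order statistics, arranged in the same order as the entries of $x$. With overwhelming probability, $\big\|x/\|x\|-w'\big\|=O(\ln N/\sqrt n)$.*

**Proof.** We may take $x$ to be standard normal. A normal variate is an increasing Lipschitz function of a logistic one, because $\Phi(1-\Phi)/\Phi'$ is bounded. The $j$th logistic order statistic is distributed as the difference of the logarithms of independent gamma variates with shapes $j$ and $n+1-j$. Its variance is
$$\sum_{i\ge j}i^{-2}+\sum_{i\ge n+1-j}i^{-2}\le\frac2j+\frac2{n+1-j}.$$
So the distance between the sorted vector $x$ and its expectation has mean square $O(\ln n)$. This distance is a $1$-Lipschitz function of $x$, and therefore exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [5, Theorem 5.6]. With overwhelming probability it is $O(\ln N)$, while $\|x\|\ge\sqrt n/2$. Normalizing both vectors proves the claim. ∎

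Let $r_1,\dots,r_B$ be the norms of the components of $\hat x-m$ in the blocks, listed in visiting order starting with the current block. Define
$$Q=\max\{\rho^2,\ r_1^2/\pi_1,\ \dots,\ r_B^2/\pi_B\},\qquad\text{so that }R^2\le Q.$$
Call a generation *regular* if either the test fails and $Q$ does not increase, or the test is passed and $Q$ is multiplied by at most $e^{-2c/B}$.

**Lemma 5.** *Under the assumptions of Theorem 2, from any state, a generation is regular with probability at least $1-N^{-10}$. No generation multiplies $Q$ by more than $9Bq$.*

**Proof.** The second claim holds because steps have length at most $2\rho$ and $\pi_B\ge1/(Bq)$. For the first, all probabilistic estimates below hold with overwhelming probability, by Lemma 4 and the usual tail bounds for normal, $\chi^2$, binomial, and uniform spherical variates.

*The test.* A point with ideal value $f$ is perceived as better than one with ideal value $f'$ with probability
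$$\Phi\Big(\frac{f'-f}{s\sqrt{f^2+f'^2}}\Big).\tag{13}$$
For a test pair, $f=R^2+\rho^2-2\rho\,u\cdot(\hat x-m)$ and $(f'-f)/s=(2+s)\rho^2-2\rho\,u\cdot(\hat x-m)$, where $|u\cdot(\hat x-m)|\le R\ln N/\sqrt N$. The observed fraction is therefore
$$p(\rho/R)+O\big(s+\ln N/\sqrt k\big)=p(\rho/R)+o(\delta),$$
with $p(\infty)=\Phi(\sqrt2)$. The function $p$ is increasing, and its derivative is bounded away from zero near $1$. So failing implies $e^\delta\rho\le R$, in which case $Q$ does not increase. Passing implies $R\le e^{3\delta}\rho$, which we assume from now on.

*Reduction to one block.* Choose the unit of length so that $\pi_1Q=1$. Then $r_1\le1$ and $\pi_1\rho^2\le1$. When the blocks are shifted, the entries of $Q$ belonging to $\rho$ and to the untouched blocks are multiplied by exactly $q^{-1/B}=e^{-2c/B}$. As $q^{-1/B}\pi_B=\pi_1/q$, it suffices to show that the step leaves a squared error of at most $1/q$ in the current block.

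Identify that block with $\mathbb R^n$ by means of the basis $u_i$, and put $d_i=u_i\cdot(\hat x-m)$ and $\tau=s(R^2+\rho^2)/(2\rho)$. Then
$$y_i:=\frac{R^2+\rho^2-Y_i}{2\rho}=d_i-\tau\xi_i+sd_i\xi_i.$$
Let $y^0=d-\tau\xi$. By (12), $\|y-y^0\|\le s\ln N=O(\delta/\sqrt q)$.

The monotonicity of the factors in (4) gives $(N/B)s^2a^2q\le(1-\sqrt\delta)\,a\pi_1$. Since $s\rho/2\le\tau\le(1+O(\delta))s\rho$ and $\|\xi\|^2=(1+O(\delta))N/B$,
$$\tau^2\|\xi\|^2\le\Big(1-\frac{\sqrt\delta}2\Big)\frac{\pi_1\rho^2}{aq},\qquad\tau^2=O(\delta^{19}/q).\tag{14}$$
Together with $|\xi\cdot d|\le r_1\ln N$ and $1/q+a=1$, this yields
$$\|d-ay^0\|^2=\frac{r_1^2}{q^2}+\frac{2a\tau}q\,\xi\cdot d+a^2\tau^2\|\xi\|^2\le\frac{1-\sqrt\delta\,a/3}q.$$
Consequently,
$$\text{a step within }O(\delta a/\sqrt q)\text{ of }ay^0\text{ leaves a squared error of at most }\frac{1-\sqrt\delta\,a/4}q.\tag{15}$$

*Value version.* The mean of $\bar Y$ is $R^2+\rho^2$, and $|\bar Y-R^2-\rho^2|/(2\rho)=O(\tau\ln N/\sqrt k)$. By (12) and (14), the unshortened step differs from $ay$ by
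$$O\big(a\sqrt n\,\tau\ln N/\sqrt k\big)=O\big(a\ln N/\sqrt{kaq}\big)=O(\delta a/\sqrt q).$$
So (15) applies. Shortening is the projection onto a ball that contains $d$, and it cannot increase the error.

*Rank version, direction.* Let $s\ge N^{\kappa-1}$. By Lemma 1, $q=1+aq=O(N^{1-2\kappa}\ln N)$. The same bound holds for $q/a=q+1/a$, so $q/(na)=O(\delta^{19}\ln N)$.

The distribution of $y^0$ is rotation invariant, and $\omega:=\|y^0\|\le2/\sqrt a$ by (14). With $w'$ ordered like $y^0$, Lemma 4 gives $\|y^0-\omega w'\|=O(\delta/\sqrt q)$. The vector $w$ has the same entries as $w'$ but is ordered like $y$. By the rearrangement inequality, $\|y-\omega w\|\le\|y-\omega w'\|$. Hence
$$\|y^0-\omega w\|\le2\|y-y^0\|+\|y^0-\omega w'\|=O(\delta/\sqrt q).\tag{16}$$

*Rank version, $a>\delta^2$.* By (16), statement (15) applies to the step $a\omega w$. Its bound therefore also holds for the best step along $w$, which is $t_0w$ with $t_0=w\cdot d\in[-2\rho,2\rho]$.

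The ideal values compared at a midpoint $t'$ are at most $25\rho^2$ and differ by $4\rho(t'-t_0)$. A comparison can thus be wrong only if $|t'-t_0|\le13s\rho\ln N$, and $t_0$ always stays within that distance of the retained interval. So $|t-t_0|=O(\tau\ln N)$. The additional squared error is $(t-t_0)^2=O(\delta^{18}/q)$, which is less than $\sqrt\delta\,a/(4q)$.

*Rank version, $a\le\delta^2$.* Here $t^2=a\pi_1\rho^2\le a$, $\pi_1=\Theta(1/B)$, and $Ns^2=\Theta(1/a)$. Thus $\tau^2\|\xi\|^2=\Omega(t^2/a^2)$, and by (14) it is at most $(1-\sqrt\delta/2)\,t^2/a^2$. The other terms of $\omega^2$ are small, since
$$r_1^2\le2\rho^2=O(\delta t^2/a^2),\qquad2\tau|\xi\cdot d|\le r_1^2+\tau^2\ln^2N=O(\delta t^2/a^2).$$
Therefore $a'=t/\omega$ satisfies $(1+\sqrt\delta/5)\,a\le a'=O(a)$, and
$$\|d-a'y^0\|^2=(1-2a')r_1^2+2a'\tau\,\xi\cdot d+t^2\le1-a-\sqrt\delta\,a/3.$$
By (16), $\|tw-a'y^0\|=O(\delta a)$. The squared error is thus at most $1-a=1/q$.

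Finally, let $s<N^{\kappa-1}$, with $c$ computed for the noise strength $N^{\kappa-1}$. Then $a=\Omega(1)$, so the last case does not occur. The bounds on $q$ and $a$ are those for the larger noise strength, and (12) and (14) remain true when $s$ is decreased. The proof applies unchanged. ∎

**Proof of Theorem 2.** Among the first $g$ generations, let $g_+$ pass the test, let $g_-$ fail it, and let $I_g$ be irregular. Put $Z_g=\frac12\ln(Q_0/\rho_0^2)+I_g\ln(3Bq)$. Lemma 5 and the update rule give
$$\tfrac12\ln Q_g\le\ln\rho_0+Z_g-\frac cBg_+,\qquad\ln\rho_g=\ln\rho_0+\delta g_--\frac cBg_+.$$
Since $\rho_g^2\le Q_g$, it follows that $g_-\le Z_g/\delta$. Hence
$$\ln\max\{R_g,\rho_g\}\le\ln\rho_0-\frac cBg+\Big(1+\frac c\delta\Big)Z_g.\tag{17}$$
By Lemma 1, $(1+c/\delta)\ln(3Bq)\le N$ and $c/B\ge1/N$. By Lemma 5 and the strong law for martingale differences, $\limsup I_g/g\le N^{-10}$ almost surely. So $\ln R_g$ decreases at an asymptotic rate of at least $(1-N^{-8})\,c/B$ per generation. A generation costs at most $\lceil N/B\rceil+4k=(1+O(\delta))N/B$ evaluations, and the theorem follows. ∎

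### 3.4. Beyond the sphere

**Proof of Theorem 3.** (a) Use coordinates $A(x-x_0)/r$. As $\ln\psi$ is uniformly continuous, there is an $r>0$, independent of $x_0$, for which the transformed function satisfies the hypothesis of Theorem 1. By Fubini's theorem, the claim holds for almost every $\hat x$ with $\|A(\hat x-x_0)\|\le r$. Countably many such ellipsoids cover $\mathbb R^N$.

(b) The algorithm works in independent rounds $j=1,2,\dots$, each consisting of a finite exploration and a run of the cyclic ES. In this proof, limits refer to $j\to\infty$, and constants may depend on $N$, $s$, and $f$.

*Exploration.* Compare every two points of the grid $j^{-1}\mathbb Z^N\cap[-j,j]^N$ so often that, with probability at least $1-1/j$, all winning frequencies are within $1/j$ of their means. Let $m_j$ be a point whose smallest winning frequency is largest. The probability (13) is a continuous, strictly increasing function of $f'/f\in[0,\infty]$. So for large $j$, on that event, $f(m_j)$ is at most twice the least value on the grid. As $\ln\psi$ is bounded, $\|m_j-\hat x\|=O(1/j)$.

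For $u=e_i+e_l$ with standard unit vectors $e_i,e_l$ and $i\le l$, it follows that $jf(m_j+j^{-1/2}u)\to\psi(0)\|Au\|^2$ in probability. These limits determine $\psi(0)A^{\mathrm T}A$. Averaging $j$ evaluations per point estimates them consistently. Alternatively, making $j$ comparisons per pair and inverting (13) estimates their ratios consistently. Let $A_j$ be the square root of the resulting matrix estimate, or the identity if that estimate is not positive definite. With comparisons, a constant factor remains unknown, to which the rank version is indifferent.

*Run.* Start the cyclic ES in the coordinates $A_jx$ from $m_j$, with $\rho_0=j^{-1/2}$. Abort the round as soon as
$$\rho_g>j^{-1/4}\exp\big(-(1-1/N)\,cg/B\big).$$
Steps have length at most $2\rho$. Until the round is aborted, all evaluated points therefore lie within $O(j^{-1/4})$ of $\hat x$, provided that the exploration was accurate. In that region $f$ equals the sphere of the new coordinates up to a factor $1+o(1)$, and up to the irrelevant constant in the rank version. The law of a generation then differs from its law on the sphere by $o(1)$ in total variation, uniformly in the state.

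For large $j$, each generation is thus irregular with conditional probability at most $2N^{-10}$, and $Q_0=\rho_0^2$. By (17), aborting requires
$$NI_g-g/N^2>\tfrac14\ln j\quad\text{for some }g.$$
The left-hand side is dominated by a random walk with negative drift that does not depend on $j$. Hence the probability of aborting round $j$ tends to zero, and almost surely some round is never aborted.

In such a round, $m$ converges to a limit $m_\infty$, with error $O(\exp(-(1-1/N)cg/B))$. Suppose that $m_\infty\ne\hat x$. Then $f$ is positive and continuous at $m_\infty$, so the winning probabilities in the test tend to $\frac12$. The threshold exceeds $0.7$, so the test is eventually passed with conditional probability at most $N^{-10}$. By the strong law, $\rho_g\to\infty$ almost surely on this event, a contradiction. Thus $m_\infty=\hat x$ almost surely. The finitely many evaluations made before the final run do not affect the efficiency. ∎

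## 4. Discussion

Section 4.1 translates the law into run times on the sphere. Section 4.2 considers its dependence on the noise strength, and Section 4.3 its dependence on the population size. Assumption (2) remains in force.

### 4.1. Convergence properties

On the sphere, the law describes finite runs as well. Let $\|\hat x\|\le1$, and start the cyclic ES with $m=0$ and $\rho_0=\pi_B^{-1/2}$. Then $Q_0=\rho_0^2$, and (17) gives
$$R_g\le\sqrt{Bq}\;e^{-cg/B}$$
with probability at least $1-gN^{-10}$. Suppose that a distance $\alpha$ is to be reached with probability $1-o(1)$, where $\ln N\ll\ln(1/\alpha)\le N^8$. With $B=\lceil1/\delta\rceil$, the value version needs
$$(1+o(1))\,\frac{N\ln(1/\alpha)}{C(0)}$$
evaluations. By the first claim of Theorem 1, applied to recommendations projected onto the unit ball, no algorithm that succeeds for all such $\hat x$ can do with asymptotically fewer.

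No such statement is made for Theorem 3(b). Its exploration is very expensive and serves only to establish the long-run rate.

### 4.2. The influence of the noise strength

Eq. (1) depends on the noise only through $\sigma_\varepsilon^*/\sqrt N$. If that ratio is large, then $C(0)\sim N/(8\sigma_\varepsilon^{*2})$, and halving the noise variance doubles the optimal efficiency. If it is small, the dependence is logarithmic. For fixed $\sigma_\varepsilon^*$, the relative error $O(\sqrt\delta)$ is an additive $o(1)$, and the optimal sequential efficiency is
$$\tfrac12\ln(N\ln N)-\ln(2\sigma_\varepsilon^*)+o(1).$$
In this regime, strategies of bounded efficiency fall short of the optimum by a factor of order at least $\ln N$. The use of ranks is not the cause. By Theorem 2(b), comparisons alone achieve $(\frac12-\kappa-o(1))\ln N$ for any fixed $\kappa\in(0,\frac12]$.

### 4.3. Optimizing the population size

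For $\lambda=N$, Eq. (3) has the solution
$$C(N)=\frac12\ln\Big(1+\frac N{4\sigma_\varepsilon^{*2}}\Big).$$
This is Shannon's capacity of a Gaussian channel with signal-to-noise ratio $N/(4\sigma_\varepsilon^{*2})$. One might expect it to be the limit for all algorithms, but Table 1 shows that smaller populations do better. For fixed $\sigma_\varepsilon^*$, their advantage is $\frac12\ln\ln N+o(1)$.

**Table 1.** Optimal efficiencies as $N\to\infty$ with $\sigma_\varepsilon^*/\sqrt N$ fixed.

| $\sigma_\varepsilon^*/\sqrt N$ | 1/8 | 1/4 | 1/2 | 1 |
|---|---|---|---|---|
| Sequential search, $C(0)$ | 2.12 | 1.23 | 0.465 | 0.124 |
| One block, $C(N)$ | 1.42 | 0.805 | 0.347 | 0.112 |

The profile $\pi_1>\dots>\pi_B$ explains the difference. The noise is determined by the total error, whereas the signal is determined by the error in the block being mutated. The cyclic ES always mutates the block that has waited longest. In the profile, the squared error of that block exceeds the average by the factor $B\pi_1$, which tends to $2c/(1-e^{-2c})$ as $B$ grows. The strategy thus gains from keeping its error anisotropic, although the fitness function is isotropic.

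The decline of efficiency with population size that Arnold and Beyer [2] observed for one strategy therefore has a counterpart for all algorithms. For fixed $\sigma_\varepsilon^*/\sqrt N$, a population whose size is a fixed fraction of $N$ necessarily loses a constant factor. The value version with $B=\lceil1/\delta\rceil$, whose population is large but of size $o(N)$, asymptotically loses nothing.

## 5. Conclusion

The optimal efficiency on the high-dimensional sphere has been determined for normal fitness-proportional noise of known, polynomially small relative strength. A single equation bounds all algorithms with population size up to $2N$. The bound is attained by an evolution strategy for sequential search and for population sizes close to $N/B$. In sequential search it is attained with ranks alone if the normalized noise strength is at least a fixed positive power of $N$. The same long-run law governs all nondegenerate functions.

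The error terms obtained here decay slowly, and the results should not be read as numerical predictions for small $N$. It remains open whether the bound is sharp when $N/\lambda$ stays bounded and away from the integers, what the law is for non-normal noise, and whether ranks attain the lower-order terms at fixed normalized noise strength.
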